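# A short proof, and a correction, of the strong consistency rate for spatial single index expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chikr Elmezouar et al. (2024) stated an almost complete convergence rate for the kernel estimator of a conditional expectile, in a functional single index model with known index and strongly mixing spatial data. We give a short proof of this rate, with no covering argument, no coupling and no truncated estimator. We use their hypotheses, omit their derivative condition, and make explicit two things that their proof uses tacitly: the kernel window has the same order of probability as the small ball, and the mixing rate obeys a decay bound (D). The bound (D) is automatic in dimension one, and in every dimension if their mixing series is summed over the lattice. In dimension two or more, a counterexample shows that the printed statement is false without (D). We also prove the slower rate that holds in its absence.

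**Keywords:** conditional expectile; functional single index; random field; strong mixing; almost complete convergence

**Mathematics Subject Classification:** 62G08, 62G20, 62R10, 60G60

## 1. Introduction

Expectiles, introduced by Newey and Powell [2], minimize an asymmetric quadratic loss and are used as risk measures. Their kernel estimation from a functional covariate was studied in [3] for independent data, in [4] for mixing sequences and in [5] for random fields. Chikr Elmezouar et al. [1] combined the spatial setting with the functional single index model of [6]. Their Theorem 1 asserts that the almost complete rate is the same as for independent data.

The proof in [1], the only one we know, establishes uniform convergence of a ratio of two kernel estimators and then inverts the ratio. It covers an interval by a grid, truncates the responses, couples spatial blocks with independent copies by a lemma of [7], and applies Bernstein's inequality.

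Our proof rests on two observations. First, the slope of the expectile score is bounded away from zero for every sample, so the error is controlled by two kernel sums at one fixed point. Second, such sums can be bounded by applying Markov's inequality to a product of mean one. The only result on dependent variables that we quote is Davydov's covariance inequality [8], which the proof in [1] also uses.

The statement of [1] needs one correction. Its proof requires a certain series over the lattice to converge, and this does not follow from the printed hypotheses. We use only a weaker bound, called (D) below, and we show by a counterexample that it cannot be omitted. The counterexample plays no part in the proof of the rate.

The ingredients have known sources. The monotone score is standard; see [2] and Holzmann and Klar [9]. Sorting blocks into $2^N$ classes and splitting covariances by distance are as in Tran [10]. The product of mean one is the classical exponential martingale device (see Freedman [11]), and capping the summands goes back to Fuk and Nagaev [12]. Related inequalities under dependence are due to Rio [13], to Delyon [14], whose remainders involve conditional moments, and to Valenzuela-Domínguez, Krebs and Franke [15], who also avoid coupling on the lattice. Our Lemma 2 is an elementary inequality of this family. The counterexample is a lattice version of the familiar Boolean model with heavy-tailed grains.

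Section 2 describes the model and Section 3 states the main result. Section 4 compares the two proofs and examines (D), and Section 5 concludes. The proofs are in the Appendix.

## 2. Materials and methods

### 2.1. The spatial framework

Let $\mathcal F$ be a separable Hilbert space with orthonormal basis $(e_k)$, and let $(X_{\mathbf i},Y_{\mathbf i})$ be a strictly stationary $\mathcal F\times\mathbb R$-valued field on $\mathbb N^N$. By stationarity we may extend it to $\mathbb Z^N$. It is observed on
$$I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\},\qquad n=n_1\cdots n_N .$$

As in [1], the strong mixing coefficient $\alpha(\mathcal A,\mathcal A')=\sup_{F\in\mathcal A,F'\in\mathcal A'}|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|$ satisfies
$$\alpha(\mathcal B(E),\mathcal B(E'))\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E'))\tag{2.1}$$
for finite sets $E,E'$. Here $\mathcal B(E)$ is generated by the observations on $E$, the distance is Euclidean, and $\varphi$ is nonincreasing with
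$$\sum_{i=1}^\infty i^\delta\varphi(i)<\infty\quad\text{for some }\delta>0.\tag{2.2}$$
Since $\varphi(t)\sum_{i\le t}i^\delta$ is then bounded,
$$\varphi(t)\le Ct^{-\delta-1},\qquad t\ge1.\tag{2.3}$$

The multi-index $\mathbf n$ ranges over a fixed infinite subset of $\mathbb N^N$, for instance the multi-indices with bounded ratios $n_j/n_k$ used in [1]. In every case $\sum_{\mathbf n}n^{-t}<\infty$ for $t>1$. We write $R_{\mathbf n}=O_{a.co.}(u_{\mathbf n})$ if $\sum_{\mathbf n}\mathbb P(|R_{\mathbf n}|>Au_{\mathbf n})<\infty$ for some $A$. The positive constants $c,C$ may change from line to line, but depend neither on $\mathbf n$ nor on the sites.

### 2.2. The single index expectile and its estimator

Fix $q\in(0,1)$, a point $z\in\mathcal F$ and an index $\theta\ne0$. With $u^\pm=\max(\pm u,0)$, put
$$G_1(x,t)=\mathbb E[(Y-t)^-\mid\langle\theta,X\rangle=\langle\theta,x\rangle],\qquad G_2(x,t)=\mathbb E[(Y-t)^+\mid\langle\theta,X\rangle=\langle\theta,x\rangle].$$
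The conditional expectile $\xi=\xi_q(\theta,z)$ is the solution of
$$qG_2(z,\xi)=(1-q)G_1(z,\xi).\tag{2.4}$$

For a bandwidth $h=h_{\mathbf n}\to0$, let
$$U_{\mathbf i}=\langle\theta,z-X_{\mathbf i}\rangle,\qquad J_{\mathbf i}=\mathbf 1\{|U_{\mathbf i}|\le h\},\qquad \phi=\mathbb EJ_{\mathbf i},\qquad r=\sqrt{\frac{\log n}{n\phi}} .$$
The weights are $K_{\mathbf i}=K(U_{\mathbf i}/h)$ or $K_{\mathbf i}=K(|U_{\mathbf i}|/h)$, for a kernel $K$. The estimator is
$$\widehat\xi=\inf\left\{t:\ \frac{\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}(Y_{\mathbf i}-t)^-}{\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}(Y_{\mathbf i}-t)^+}\ge\frac q{1-q}\right\}.\tag{2.5}$$
Here $x/0=+\infty$ for $x\geq 0$, and we set $\widehat\xi=0$ if all weights vanish. This is (2.7) of [1], with the minus sign missing from its numerator restored.

## 3. Results

We number the hypotheses as in [1].

**(H1)** $\mathbb P(|U_{\mathbf i}|\le t)$ is positive for $t>0$ and tends to $0$ as $t\to0$.

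**(H2)** For some $p>4$, some $0<a<\delta/N$ and all $\mathbf i\ne\mathbf j$,
$$\mathbb E[|Y_{\mathbf i}|^p\mid U_{\mathbf i}]\le C,\qquad \mathbb E[|Y_{\mathbf i}Y_{\mathbf j}|\mid U_{\mathbf i},U_{\mathbf j}]\le C,\qquad 0<\sup_{\mathbf i\neq\mathbf j}\mathbb E[J_{\mathbf i}J_{\mathbf j}]\le C\phi^{1+1/a}.$$

**(H3)** $0\le K_{\mathbf i}\le CJ_{\mathbf i}$ and $\mathbb EK_{\mathbf i}\ge c\phi$.

**(H4)** For $l=1,2$, the function $G_l$ is continuously differentiable in $t$ and, for some $k_l,\varsigma_l>0$,
$$|G_l(x_1,t_1)-G_l(x_2,t_2)|\le C\big(\|x_1-x_2\|^{k_l}+|t_1-t_2|^{\varsigma_l}\big).$$

**(H5)** There is $\gamma=\gamma_{\mathbf n}>0$ such that $\gamma^{-1}\phi^{2/(p-2)}\to0$ and
$$\sum_{\mathbf n}n^{1+1/(2\varsigma_1)}\gamma^{-p}<\infty,\qquad\sum_{\mathbf n}n^{1+1/(2\varsigma_1)}(\gamma r)^{\delta/N}<\infty .$$

The decay bound mentioned in the Introduction is

**(D)** $\varphi(t)\le Ct^{-N(a+1)}$ for $t\ge1$.

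### 3.1. Comments on the assumptions

Hypotheses (H1), (H2), (H4) and (H5) are those of [1] in our notation. In [1] the kernel lies between two positive multiples of $\mathbf 1_{(0,1)}$, and the proof treats the window $\{K_{\mathbf i}>0\}$ as the ball $\{J_{\mathbf i}=1\}$, disregarding signs and endpoints. Our (H3) records what this identification provides. Some such convention is unavoidable, since a one-sided window can be almost surely empty.

By (2.3), condition (D) is automatic when $N(a+1)\le\delta+1$, and in particular when $N=1$. By the monotonicity argument that gave (2.3), it also follows from
$$\sum_{\mathbf i\in\mathbb N^N}\|\mathbf i\|^{Na}\varphi(\|\mathbf i\|)<\infty .$$
As $Na<\delta$, it therefore holds whenever (2.2) is read as a sum over lattice sites. The proof of Lemma 1 in [1] needs the stronger property $\sum_{\mathbf i}\|\mathbf i\|^{Na}\varphi^{1-2/p}(\|\mathbf i\|)<\infty$. So (D) holds in every case that the original argument covers.

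**Theorem 1.** *Under (2.1), (2.2), (H1)–(H5) and (D),*
$$\widehat\xi-\xi=O_{a.co.}\left(h^{k_1}+h^{k_2}+\sqrt{\frac{\log n}{n\phi}}\right).$$

The condition $\partial_t(G_1/G_2)(z,\xi)>0$ of [1] is not needed. The probabilistic content of the theorem is the following statement about one kernel sum.

**Proposition 3.1.** *Under the same assumptions, let $f$ be a Borel function with $|f(y)|\le C(1+|y|)$, and put $V_{\mathbf i}=K_{\mathbf i}f(Y_{\mathbf i})$. Then*
$$\sum_{\mathbf i\in I_{\mathbf n}}(V_{\mathbf i}-\mathbb EV_{\mathbf i})=O_{a.co.}(n\phi\,r).$$

## 4. Discussion

### 4.1. Comparison with the original proof

Three parts of the argument in [1] disappear.

- The deterministic inequality (A.3) replaces the grid, the uniform convergence in $t$, the lower bound on the estimator of $G_2$ and the inversion of $G_1/G_2$.
- Lemma 2, proved in a few lines, replaces both the coupling lemma and Bernstein's inequality.
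- That lemma applies to unbounded variables, so there is no truncated estimator and no truncation bias.

### 4.2. The role of the decay bound

If (2.2) is read literally, as a sum over the integers, the only parameters for which (D) is not automatic are those with $N(a+1)>\delta+1$. This forces $N\ge2$. The next result settles that range.

**Theorem 2.** *Let $0<a<\delta/N$ and $N(a+1)>\delta+1$, and put*
$$\kappa=\frac{N(a+1)-(\delta+1)}{a(\delta+1)}>0 .$$

*(i) Under (2.1), (2.2) and (H1)–(H5),*
$$\widehat\xi-\xi=O_{a.co.}(h^{k_1}+h^{k_2}+r\phi^{-\kappa/2}).$$

*(ii) Let $\delta>5N$ and $0\le\kappa'<\kappa$. There is a model with $q=1/2$ that satisfies (2.1), (2.2), (H1)–(H5) and the derivative condition of [1], and in which, along $\mathbf n=(\nu,\dots,\nu)$ and for every $A$,*
$$\liminf_{\nu\to\infty}\mathbb P\Big(|\widehat\xi-\xi|>A\big(h^{k_1}+h^{k_2}+r\phi^{-\kappa'/2}\big)\Big)\ge\frac12 .$$

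Taking $\kappa'=0$ shows that the literal statement of [1, Theorem 1] fails even in probability, for example when $N=2$, $\delta=12$ and $a=5.75$.

The restriction $\delta>5N$ is already implied by the hypotheses when $\mathbf n$ ranges over all multi-indices with $n_j/n_k<C$. Indeed, $\varsigma_1\le1$ because $G_1$ is not constant in $t$. The terms of the last series in (H5) are then eventually at least $n^{3/2-\delta/(2N)}$, while $\sum_{\mathbf n}n^{-1}=\infty$.

## 5. Conclusions

Under (H1)–(H5) and the mixing conditions (2.1), (2.2) and (D), the rate stated in [1] follows from a slope bound, a variance estimate and Markov's inequality. Without (D), and when $N(a+1)>\delta+1$, the stochastic term is multiplied by $\phi^{-\kappa/2}$. For $\delta>5N$ this exponent cannot be lowered in general.

## Appendix

We may ignore finitely many $\mathbf n$. From (H5) we use only
$$\sum_{\mathbf n}n\gamma^{-p}<\infty,\qquad\sum_{\mathbf n}n(\gamma r)^{\delta/N}<\infty.\tag{A.1}$$
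The terms of both series are eventually at most $1$, and $r\ge n^{-1/2}$. Hence $\gamma\ge n^{1/p}$ and $n^{1/p-1/2}\le\gamma r\le n^{-N/\delta}$. In particular,
$$\gamma\ge1,\qquad r\le\gamma r\le n^{-N/\delta},\qquad\delta(1-2/p)\ge2N.\tag{A.2}$$

**Proof of Theorem 1.** Put
$$g(u)=qu^+-(1-q)u^-,\qquad\Psi(t)=\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}\,g(Y_{\mathbf i}-t).$$
Suppose that $\sum K_{\mathbf i}>0$. Then $\Psi$ is continuous and piecewise linear, with all slopes at most $-\min(q,1-q)\sum K_{\mathbf i}$. So it has a unique zero. The inequality in (2.5) holds to the right of this zero and fails to its left, so the zero is $\widehat\xi$. Therefore
$$|\widehat\xi-\xi|\le\frac{|\Psi(\xi)|}{\min(q,1-q)\sum K_{\mathbf i}}.\tag{A.3}$$

Let $H(x)=qG_2(x,\xi)-(1-q)G_1(x,\xi)$. By (2.4), $H(z)=0$. Since $H(x)$ depends only on $\langle\theta,x\rangle$,
$$\mathbb E[g(Y_{\mathbf i}-\xi)\mid U_{\mathbf i}]=H(X_{\mathbf i})=H\big(z-U_{\mathbf i}\theta/\|\theta\|^2\big).$$
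By (H4), this is at most $C(h^{k_1}+h^{k_2})$ in absolute value when $J_{\mathbf i}=1$. Thus (H3) gives $|\mathbb E\Psi(\xi)|\le Cn\phi(h^{k_1}+h^{k_2})$.

Apply Proposition 3.1 to $f=g(\cdot-\xi)$ and to $f=1$, and recall that $r\to0$. Outside events with summable probabilities,
$$|\Psi(\xi)|\le Cn\phi(h^{k_1}+h^{k_2}+r),\qquad\sum K_{\mathbf i}\ge n\phi(c-Cr)\ge cn\phi/2 .$$
The theorem now follows from (A.3). □

Proposition 3.1 rests on two lemmas, which we prove after it.

**Lemma 1.** *Under the assumptions of Proposition 3.1, $\sum_{\mathbf j\in\mathbb Z^N}|\operatorname{Cov}(V_{\mathbf 0},V_{\mathbf j})|\le C\phi$.*

**Lemma 2.** *Let $Z_1,\dots,Z_M$ be centered and square integrable, and let $\alpha_j=\alpha(\sigma(Z_1,\dots,Z_{j-1}),\sigma(Z_j))$. For every $x>0$,*
$$\mathbb P\Big(\max_jZ_j\le1,\ \ \sum_jZ_j>\sum_j\mathbb EZ_j^2+x+1\Big)\le e^{-x}+e\sum_j\alpha_j .$$

**Proof of Proposition 3.1.** Let $\ell=\lceil(\gamma r)^{-1/N}\rceil$. Partition $I_{\mathbf n}$ into the nonempty blocks
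$$B=I_{\mathbf n}\cap(\ell\mathbf k+\{1,\dots,\ell\}^N),\qquad\mathbf k\in\mathbb Z^N,$$
and sort them into $2^N$ classes according to $\mathbf k\bmod2$. Distinct blocks of one class are at distance at least $\ell$. Since $\gamma r\le1$, each block has at most $2^N/(\gamma r)$ sites.

The event $\Omega_{\mathbf n}=\{\max_{\mathbf i\in I_{\mathbf n}}|Y_{\mathbf i}|\le\gamma\}$ fails with probability at most $Cn\gamma^{-p}$. On this event $|V_{\mathbf i}-\mathbb EV_{\mathbf i}|\le C\gamma$ for all $\mathbf i\in I_{\mathbf n}$. So, for a small constant $\eta>0$, the centered variables
$$Z_B=\eta r\sum_{\mathbf i\in B}(V_{\mathbf i}-\mathbb EV_{\mathbf i})$$
satisfy $|Z_B|\le1$ on $\Omega_{\mathbf n}$.

List the blocks of one class in any order. Their sizes add up to at most $n$, so Lemma 1, (2.1) and (2.3) give
$$\sum_B\mathbb EZ_B^2\le Cr^2n\phi=C\log n,\qquad\sum_j\alpha_j\le Cn\varphi(\ell)\le Cn(\gamma r)^{\delta/N}.$$
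Apply Lemma 2 with $x=2\log n$ to $(Z_B)$ and to $(-Z_B)$ in each class. For a large enough constant $A$, we obtain
$$\mathbb P\Big(r\Big|\sum_{\mathbf i\in I_{\mathbf n}}(V_{\mathbf i}-\mathbb EV_{\mathbf i})\Big|>A\log n\Big)\le C\big(n\gamma^{-p}+n^{-2}+n(\gamma r)^{\delta/N}\big).$$
The right side is summable by (A.1), and $(\log n)/r=n\phi r$. □

**Proof of Lemma 1.** We have $|V_{\mathbf i}|\le CJ_{\mathbf i}(1+|Y_{\mathbf i}|)$. By (H2), $\mathbb E|V_{\mathbf i}|\le C\phi$ and $\|V_{\mathbf i}\|_p\le C$. Let $L=\phi^{-1/N}$ and $\Lambda_t=\{\mathbf j\in\mathbb Z^N:\|\mathbf j\|\le t\}$, so that $|\Lambda_t|\asymp t^N$ for $t\ge1$.

*Distant sites.* Davydov's inequality [8] states that, for $p>2$ and $V,V'\in L^p$,
$$|\operatorname{Cov}(V,V')|\le12\,\alpha(\sigma(V),\sigma(V'))^{1-2/p}\|V\|_p\|V'\|_p .$$
With (2.3) and (A.2), it gives $|\operatorname{Cov}(V_{\mathbf 0},V_{\mathbf j})|\le C\|\mathbf j\|^{-2N}$. Hence the sites outside $\Lambda_L$ contribute at most $CL^{-N}=C\phi$.

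*Nearby sites.* For $\mathbf j\ne\mathbf 0$, conditions (H2) and (D) give, respectively,
$$\mathbb E[J_{\mathbf 0}J_{\mathbf j}]\le C\phi^{1+1/a},\qquad\mathbb E[J_{\mathbf 0}J_{\mathbf j}]\le\phi^2+C\|\mathbf j\|^{-N(a+1)}.$$
Use the first bound for $\|\mathbf j\|\le v=\phi^{-1/(Na)}$ and the second beyond. This yields
$$\sum_{\mathbf j\in\Lambda_{4L}}\mathbb E[J_{\mathbf 0}J_{\mathbf j}]\le\phi+C\big(v^N\phi^{1+1/a}+L^N\phi^2+v^{-Na}\big)\le C\phi.\tag{A.4}$$
Now use, in turn, stationarity, the inequality $(x+y)^2\le2x^2+2y^2$, and (H2) with (A.4):
$$|\Lambda_L|\sum_{\mathbf j\in\Lambda_L}\mathbb E|V_{\mathbf 0}V_{\mathbf j}|\le\mathbb E\Big(\sum_{\mathbf i\in\Lambda_{2L}}|V_{\mathbf i}|\Big)^2\le C\sum_{\mathbf i,\mathbf j\in\Lambda_{2L}}\mathbb E\big[J_{\mathbf i}J_{\mathbf j}(1+|Y_{\mathbf i}Y_{\mathbf j}|)\big]\le C|\Lambda_{2L}|\,\phi .$$
Also $|\Lambda_L|(\mathbb EV_{\mathbf 0})^2\le C\phi$. So the sites in $\Lambda_L$ contribute at most $C\phi$ as well. □

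**Proof of Lemma 2.** Put
$$W_j=e^{\min(Z_j,1)}\in(0,e],\qquad m_j=\mathbb E[W_j\mid Z_1,\dots,Z_{j-1}],\qquad\Delta_j=(m_j-\mathbb EW_j)^+ .$$
By successive conditioning, $\Pi=\prod_jW_j/m_j$ has mean $1$. Since $e^{\min(u,1)}\le1+u+u^2$ for all real $u$,
$$\log m_j\le m_j-1\le\mathbb EZ_j^2+\Delta_j .$$
So, on the event $\{\max_jZ_j\le1\}$,
$$\sum_jZ_j=\log\Pi+\sum_j\log m_j\le\log\Pi+\sum_j\mathbb EZ_j^2+\sum_j\Delta_j .$$
The event $F_j=\{m_j>\mathbb EW_j\}$ belongs to $\sigma(Z_1,\dots,Z_{j-1})$. Hence
$$\mathbb E\Delta_j=\operatorname{Cov}(W_j,\mathbf 1_{F_j})=\int_0^e\operatorname{Cov}(\mathbf 1_{\{W_j>t\}},\mathbf 1_{F_j})\,dt\le e\alpha_j .$$
Markov's inequality gives $\mathbb P(\log\Pi>x)\le e^{-x}$ and $\mathbb P(\sum_j\Delta_j>1)\le e\sum_j\alpha_j$. □

This completes the proof of Theorem 1. The rest of the Appendix concerns only what happens without (D).

**Proof of Theorem 2(i).** Condition (D) was used only in (A.4). Use (2.3) instead, and split at $v=\phi^{-(a+1)/(a(\delta+1))}$. Then
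$$v^N\phi^{1+1/a}=v^{N-\delta-1}=\phi^{1-\kappa},$$
so Lemma 1 holds with the bound $C\phi^{1-\kappa}$.

In the proof of Proposition 3.1, multiply each $Z_B$ by $\phi^{\kappa/2}\le1$. The bounds on $|Z_B|$, $\sum\mathbb EZ_B^2$ and $\sum\alpha_j$ remain valid, so the proposition holds with $r\phi^{-\kappa/2}$ in place of $r$. This quantity tends to $0$, because (A.2) gives $r\le n^{-N/\delta}$, $\phi\ge1/n$ and $\kappa<N/\delta$. The proof of Theorem 1 then applies unchanged. □

**Proof of Theorem 2(ii).** The assumptions imply $a>1$. Choose $s>\delta+1$ such that
$$\kappa_s:=\frac{N(a+1)-s}{as}>\kappa',$$
and put $t_k=2^{-ksa/(a+1)}$. Since $\delta>5N$, we can choose $0<\varepsilon<1/4$ with $(1-3\varepsilon)\delta>5N$. By avoiding a countable set of values of $\varepsilon$, we also arrange that $n^{-\varepsilon}\ne t_k$ for all integers $n,k\ge1$.

*Construction.* For $k\ge0$, a cube of level $k$ is any lattice translate of $\{1,\dots,2^k\}^N$. Declare it active with probability $2^{-k(s+N)}$, so that all singletons are active. Give each cube $Q$ a standard normal mark $\zeta_Q$ and a second mark $T_Q$. The second mark is uniform on $(0,1)$ at level $0$ and equals $t_k$ at level $k\ge1$. All these choices are independent.

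A given site lies in an active cube of level $k$ with probability at most $2^{-ks}$, so almost surely it lies in finitely many active cubes. Let $Q(\mathbf i)$ be the active cube of highest level containing $\mathbf i$, with ties broken by the lexicographic order of the corners. Define the stationary field
$$Y_{\mathbf i}=\zeta_{Q(\mathbf i)},\qquad X_{\mathbf i}=-T_{Q(\mathbf i)}^{1/\varepsilon}\,e_1 .$$
Take $\theta=e_1$, $z=0$, $q=1/2$, $h=1/n$ and $K=\mathbf 1_{(0,1)}$. With $u=n^{-\varepsilon}$, we have almost surely
$$K_{\mathbf i}=J_{\mathbf i}=\mathbf 1\{T_{Q(\mathbf i)}\le u\},$$
whatever convention is used for signs and endpoints.

*Mixing.* Let $\operatorname{dist}(E,E')=d\ge1$ and $|E|\le|E'|$. Rebuild the field on $E$ using only cubes of diameter less than $d$. No such cube meets both sets, so the rebuilt field is independent of $\mathcal B(E')$. It differs from the true field on $E$ with probability at most
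$$|E|\sum_{k:\ \sqrt N2^k\ge d}2^{-ks}\le C|E|d^{-s}.$$
Thus (2.1) holds with $\varphi(t)=(1+t)^{-s}$, and (2.2) holds because $s>\delta+1$.

*The other hypotheses.* Let $\pi_k$ be the probability that $Q(\mathbf i)$ has level $k$. Then
$$\big(1-e^{-2^{-ks}}\big)\Big(1-\sum_{l\ge1}2^{-ls}\Big)\le\pi_k\le2^{-ks},$$
so $\pi_k\asymp2^{-ks}=t_k^{1+1/a}$. Summing over the levels with $t_k\le t$ gives
$$\mathbb P(T_{Q(\mathbf i)}\le t)=\pi_0t+\sum_{k\ge1:\ t_k\le t}\pi_k\asymp t,\qquad 0<t\le1,$$
where the last sum is $O(t^{1+1/a})$. This proves (H1) and $\phi\asymp u$. For $\mathbf i\ne\mathbf j$, we get in the same way
$$0<\mathbb E[J_{\mathbf i}J_{\mathbf j}]\le u^2+Cu^{1+1/a}\le C\phi^{1+1/a}.$$

Let $\mathcal G$ be generated by the activity indicators and the marks $T_Q$. Given $\mathcal G$, each $Y_{\mathbf i}$ is standard normal, so (H2) holds for every $p$. Also, $G_1$ and $G_2$ do not depend on $x$. Their derivatives in $t$ are $\Phi$ and $\Phi-1$, where $\Phi$ is the normal distribution function. Hence $\xi=0$, (H4) holds with $k_l=\varsigma_l=1$, and the derivative condition holds. Hypothesis (H3) is immediate.

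For (H5), take $\gamma=n^\varepsilon$ and $p=3/\varepsilon$. The terms of the two series are of order $n^{-3/2}$ and $n^{3/2}(n^{3\varepsilon-1}\log n)^{\delta/(2N)}$. Both are summable over $\mathbb N^N$, by the choice of $\varepsilon$.

*The lower bound.* Let $\mathbf n=(\nu,\dots,\nu)$ with $\nu$ large, and let $k\ge1$ be the least level with $t_k\le u$. Then
$$\pi_k\asymp u^{1+1/a},\qquad2^{kN}\asymp u^{-\kappa_s-1/a}.$$
In particular $n\pi_k^2\to\infty$. Moreover $2^k\le\nu$, because $\kappa_s+1/a=N(a+1)/(as)<1$.

Let $R=\sum_{\mathbf i\in I_{\mathbf n}}J_{\mathbf i}$. Let $R_k$ count the sites $\mathbf i\in I_{\mathbf n}$ for which $Q(\mathbf i)$ has level $k$, and let $M_k$ count the active cubes of level $k$ that meet $I_{\mathbf n}$. Then
$$\mathbb ER=n\phi,\qquad\mathbb EM_k\le Cn\pi_k2^{-kN},\qquad\mathbb ER_k=n\pi_k,\qquad\operatorname{Var}R_k\le Cn .$$
The last bound follows from (2.1), since $X_{\mathbf i}$ almost surely determines the level of $Q(\mathbf i)$ and $s>N$. By the inequalities of Markov and Chebyshev, the $\mathcal G$-measurable event
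$$R\le Cn\phi,\qquad M_k\le Cn\pi_k2^{-kN},\qquad R_k\ge n\pi_k/2$$
has probability at least $1/2$, for a suitable $C$ and all large $\nu$.

On this event $\widehat\xi=R^{-1}\sum_Qw_Q\zeta_Q$, where $w_Q$ counts the sites $\mathbf i\in I_{\mathbf n}$ with $Q(\mathbf i)=Q$ and $J_{\mathbf i}=1$. Given $\mathcal G$, this is a centered normal variable. By the Cauchy–Schwarz inequality over the cubes of level $k$, its variance is
$$\frac{\sum_Qw_Q^2}{R^2}\ge\frac{R_k^2}{M_kR^2}\ge\frac{c\,\pi_k2^{kN}}{n\phi^2}\ge\frac{c}{n\phi^{1+\kappa_s}} .$$
Since $\phi\asymp n^{-\varepsilon}$ and $\kappa_s>\kappa'$, the ratio of this lower bound to $(2h+r\phi^{-\kappa'/2})^2$ tends to infinity. So, for every $A$, the conditional probability that $|\widehat\xi|>A(2h+r\phi^{-\kappa'/2})$ tends to $1$ uniformly on the event. □
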